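# Efficient Agnostic Learning under Targeted Poisoning: A Cube-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance-targeted adversary rewrites an $\eta$ fraction of the training set after seeing the test example. Chornomaz, Koren, Moran and Waknine (2025) proved that the optimal agnostic excess error against it is $\widetilde\Theta(\sqrt{d\eta})$ for classes of VC dimension $d$. Their learner uses a cover whose size can be exponential in $d$. The cheap alternative, training an ordinary learner on a small sub-sample, guarantees only $O((d\eta)^{1/3})$.

We show that efficient learners cannot beat the cube root in general, even when learning from clean data is as easy as possible. Assuming the hardness of Learning with Errors, we construct classes of VC dimension $d$ with a polynomial-time agnostic learner that attains the optimal rate $O(\sqrt{d/m})$ at every sample size $m$. Under poisoning, the best polynomial-time excess error for these classes is $\Theta((d\eta)^{1/3})$, over a polynomial range of budgets. We also prove an unconditional version: a black-box defense needs exponentially many calls to an optimal learner to improve on sub-sampling by more than a constant factor.

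## 1 Introduction

Suppose a lender has a training procedure that is fast and makes statistically optimal use of its data. It then discovers that applicants can alter a few past records in order to influence the decisions on their own applications. The lender would like to protect the procedure it already has, and to keep it fast.

One defense is to train on a random sub-sample so small that it probably contains no altered record. This discards most of the data, and statistically better defenses are known. We ask whether their advantage can be obtained efficiently.

### 1.1 Main Results

We use the model of [GKM21, HKMMM22, CKMW25]. Formal definitions are in Section 4.

> **Instance-targeted poisoning.** A sample of $n$ examples and a test example $(x,y)$ are drawn independently from an unknown distribution. An adversary who sees both replaces at most $\eta n$ training examples. The learner is trained on the result and predicts the label of $x$. Its *excess error* is its probability of error minus the loss of the best concept in the class $\mathcal H$.

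Call a learner for a class of VC dimension $d$ *sample-optimal* if its excess error on $m$ clean examples is $O(\sqrt{d/m})$, for every $m$ and every distribution. Running it on a sub-sample of size $k$ gives poisoned excess error $O(\sqrt{d/k}+k\eta)$. For the best $k$ this is $O((d\eta)^{1/3})$.

Chornomaz et al. [CKMW25] noted that sub-sampling does not give the bounds they sought. They obtained $\widetilde O(\sqrt{d\eta})$ by exponential weighting over a cover of the class, and proved a matching lower bound.

Some classes are hard to learn even without poisoning, so their theorem cannot always be efficient. The meaningful question is whether poisoning adds a difficulty of its own. In the realizable case it does not: a majority vote of optimal ordinary learners attains the optimal poisoned rate [HKMMM22].

> **Main Question.** If a class has an efficient sample-optimal agnostic learner, what excess error can be achieved efficiently under targeted poisoning?

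> **Theorem 1 (Main Result).** Assume that Learning with Errors (LWE) is hard. For all large $d$ there is a class $\mathcal H_d$ of VC dimension $d$ that has a polynomial-time sample-optimal learner and satisfies the following whenever $d^{-1/15}\le d\eta\le 1/32$.
>
> - (Upper Bound) A polynomial-time learner has poisoned excess error $O((d\eta)^{1/3})$.
> - (Lower Bound) Every polynomial-time learner has poisoned excess error $\Omega((d\eta)^{1/3})$ on some distribution, however large a polynomial its sample size is.

The bounds match up to constants. To guarantee excess error $\varepsilon$ for these classes, an unbounded learner can tolerate a budget of $\widetilde\Theta(\varepsilon^2/d)$, while an efficient learner can tolerate only $\Theta(\varepsilon^3/d)$.

The lower bound holds for improper learners with private randomness. The attack is very simple: it relabels the training copies of the test instance as positive. It does not use the test label.

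#### 1.1.1 Black-Box Defenses

No assumption is needed when the defense accesses the class only through a learner. We allow the defense unlimited computation. It may look at the test instance and then adaptively run the learner on any samples it likes, including fabricated ones.

> **Theorem 2 (Black-Box Defenses).** Let $d\ge1$, $d\eta\le 1/32$ and $n\ge n_0:=\frac6\eta\ln\frac{64}{\sqrt{d\eta}}$. Fix a domain of $d+\lceil 2/\eta\rceil$ points. For every defense making at most $Q$ calls, there are a class of VC dimension $d$, a sample-optimal learner for it, and a distribution on which the defense has excess error at least
> $$\tfrac14(d\eta)^{1/3}-Qe^{-d}.$$
> Conversely, one call suffices for excess error $O((d\eta)^{1/3})$, and $(1/\eta)^{O(d)}$ calls suffice for $\widetilde O(\sqrt{d\eta})$.

Thus $e^d(d\eta)^{1/3}/8$ calls are no better than one, up to constants. The threshold $n_0$ is the one used in the lower bound of [CKMW25].

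Both theorems concern the worst case over classes. Our sample-optimal learners are improper, and we claim nothing about defenses that have an empirical risk minimization (ERM) oracle. The exponent $1/15$ in Theorem 1 comes from an error-correcting code and is not optimized.

### Organization

Section 2 explains the construction, Section 3 discusses related work, and Section 4 gives definitions and two cited tools. The proofs are in Section 5.

## 2 Technical Overview

### 2.1 Lower Bound

**Two ways to gain.** Take $N\approx 2/\eta$ equally likely instances with random labels $u\in\{\pm1\}^N$. Let the class contain a hidden concept $h$ whose correlation with $u$ is $\rho$. A learner can match $h$ by finding it. It can also match $h$ by memorizing its $m$ training examples, which gives correlation about $m/N$.

A sample-optimal learner may ignore $h$ while $\rho\lesssim\sqrt{d/m}$. It may rely on memorization once $m/N\gtrsim\rho$. These two ranges cover all $m$ when
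$$\rho\approx(d/N)^{1/3}.$$
So on this distribution the learner never has to find $h$.

Poisoning makes memorization useless, because the adversary can overwrite every copy of the test instance. A poisoned learner that cannot find $h$ therefore has excess error about $\rho/2=\Theta((d\eta)^{1/3})$.

**The naive lock.** The clean learner must be optimal on all distributions, and on many of them it does need $h$. We therefore place $h$ behind a lock that suitable samples open.

Opening the lock for every sample significantly correlated with $h$ fails, since a sample labeled by $u$ qualifies. Requiring correlation much larger than $\rho$ also fails. If the labels are freshly drawn with mean $\rho h(x)$, memorization gains too little and the lock must open.

**The fix: measuring knowledge relative to the labels.** We let the lock depend on $u$ as well as $h$. Someone who knows $u$ would estimate $h$ by $\rho u$. The lock moves this estimate one projected gradient step in the direction of the submitted sample. It opens if the squared distance to $h$ drops by more than $2d$.

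A sample built from $u$ alone passes with probability at most $e^{-d}$. The main technical step is the converse, Lemma 6: on *every* distribution and at *every* sample size, either the sample passes or memorization competes with $h$, up to an expected loss of $O(\sqrt{d/m})$.

We add about $d$ freely labeled points so that the VC dimension is $d$. The hard distribution does not use them. This gives Theorem 2.

**From an oracle to a class.** For Theorem 1, each instance carries an obfuscated lock. We set $h=u\odot\mathrm{Enc}(s)$, where $\odot$ is the coordinatewise product, $s$ is a random seed, and $\mathrm{Enc}$ is a code whose words have mean $\rho$. Given $u$ and a sample that passes the test, list decoding recovers $s$. The lock therefore computes a function independent of $s$ and compares the result with $s$. Programs of this form can be obfuscated under LWE.

### 2.2 Upper Bound

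The cube-root upper bound is the sub-sampling argument above. With exponentially many calls, a defense can instead identify all concepts that the given learner is able to learn. They form a class of VC dimension $O(d)$, to which [CKMW25] applies.

## 3 Related Work

Gao, Karbasi and Mahmoody [GKM21] formalized learning under instance-targeted poisoning and used sub-sampling as a defense. Aggregating over disjoint parts of the sample was used by Levine and Feizi [LF21]. Hanneke et al. [HKMMM22] found the realizable rate, and [CKMW25] the agnostic rate. To our knowledge, the statistical bound $\Omega(\sqrt{d\eta})$ was the best known lower bound for our Main Question. Our upper bounds use standard arguments; the lower bounds are the contribution.

For non-targeted contamination, Blanc [Bla26] determined optimal errors, and Klivans et al. [KSTV26] attained the optimum efficiently with an ERM oracle.

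Dagan and Feldman [DF20] improved on sub-sampling for uniformly stable prediction, also by exponential weighting over a cover, and raised the question of efficiency. Soloff, Barber and Willett [SBW23] showed that the worst-case stability of bagging can be no better than its sampling rate. Linder et al. [LRSS25] and Steinke and Steinke [SS25] proved query lower bounds for privately evaluating black-box functions. Our black box is far more constrained, since it must be an optimal learner on all distributions and at all sample sizes.

Feldman [Fel20] showed that memorization can be statistically necessary. Here it is necessary only for computational reasons. Cryptography has been used before to separate efficient learning from efficient learning with few samples [DGR99], with privacy [BZ16], or with test-time robustness [BLPR19].

The idea of an obfuscated program that opens only for the right kind of noisy knowledge comes from computational wiretap coding [IKLS22, IJLSZ23]; the latter paper also uses list decoding. Masking with a codeword is the code-offset method of [JW99]. Our cryptographic tool is due to [GKW17, WZ17].

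## 4 Preliminaries

Domains $\mathcal X$ are finite and labels are $\pm1$. For a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$, put
$$p_x=\mathcal D(x,1)+\mathcal D(x,-1),\qquad w_x=\mathcal D(x,1)-\mathcal D(x,-1).$$
The loss of $g:\mathcal X\to\{\pm1\}$ is $L_{\mathcal D}(g)=\frac12-\frac12\langle w,g\rangle$. We call $\langle w,g\rangle$ its *correlation*. For $I\subseteq\mathcal X$, write $\langle\cdot,\cdot\rangle_I$ for the inner product restricted to $I$, and $p(I)=\sum_{x\in I}p_x$.

For a sample $S=((x_j,y_j))_{j\le m}$, let $\hat w_x(S)=\frac1m\sum_{j:x_j=x}y_j$. If $S\sim\mathcal D^m$, this has mean $w_x$ and variance at most $p_x/m$.

The *memorizer* is $M_S(x)=\operatorname{sign}\hat w_x(S)$, with $\operatorname{sign}0=0$. It is the average of the classifiers $M_S^+$ and $M_S^-$ that replace its zeros by $+1$ and $-1$. We write $\operatorname{clip}$ for coordinatewise projection onto $[-1,1]$.

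**Definition (Excess error).** For a learner $\mathcal A$ with random bits $r$, let
$$L_{\mathcal D,\eta}(\mathcal A,n)=\mathop{\mathbb E}_{S\sim\mathcal D^n,\ (x,y)\sim\mathcal D}\ \max_{S'}\ \Pr_r[\mathcal A_r(S')(x)\ne y],$$
where $S'$ differs from $S$ in at most $\eta n$ positions. The excess error is $L_{\mathcal D,\eta}(\mathcal A,n)-\min_{g\in\mathcal H}L_{\mathcal D}(g)$. With *public randomness*, $S'$ may also depend on $r$.

**Definition (Sample-optimal learner).** A deterministic learner $\mathcal B$ for a class $\mathcal H$ of VC dimension $d$ is *sample-optimal* if, for all $\mathcal D$ and all $m\ge1$,
$$\mathop{\mathbb E}_{S\sim\mathcal D^m}L_{\mathcal D}(\mathcal B(S))\le\min_{g\in\mathcal H}L_{\mathcal D}(g)+30\sqrt{d/m}.\tag{1}$$

A *black-box defense* knows $\mathcal X,d,\eta$, receives the poisoned sample and the test instance, and has oracle access to such a $\mathcal B$. Each call returns the entire hypothesis. The defense is not told $\mathcal H$.

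An *efficient learner* is a family of randomized circuits of size $\mathrm{poly}(d)$ that map a sample and a test instance to a label. This includes polynomial-time learners with polynomial sample size and efficiently evaluable hypotheses.

**Fact A (Polynomial reconstruction [GS99]).** Given $T$ distinct points of $\mathbb F_q^2$ and $\kappa\ge1$, one can list all polynomials of degree at most $\kappa$ whose graphs contain more than $\sqrt{\kappa T}$ of the points. This takes deterministic time $\mathrm{poly}(q,\kappa)$.

**Fact B (Lockable obfuscation [GKW17, WZ17]; see also [GKVW20]).** Assume that LWE with subexponential modulus-to-noise ratio is hard for polynomial-size circuits. Then there are polynomial-time algorithms $\mathsf{Obf}$, $\mathsf{Sim}$ and $\mathsf{Eval}$, the last deterministic, with the following properties. Let $C$ be a circuit with $\kappa$ output bits and let $u$ be a message, both of size $\mathrm{poly}(\kappa)$. Draw $s\in\{0,1\}^\kappa$ uniformly and let $c\leftarrow\mathsf{Obf}(1^\kappa,C,u,s)$.

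- *Correctness.* Except with negligible probability, for all $z$, $\mathsf{Eval}(c,z)$ equals $u$ if $C(z)=s$ and equals $\bot$ otherwise.
- *Security.* Polynomial-size circuits, even knowing $C$ and $u$, have negligible advantage in distinguishing $c$ from the output of $\mathsf{Sim}$. The simulator receives only $\kappa$ and the size parameters of $C$ and $u$.

## 5 Proofs

### 5.1 Proof of Theorem 1

We prove the following quantitative version.

**Theorem 3.** Under the assumption of Fact B, for all large $d$ there is a class $\mathcal H_d$ of VC dimension $d$, with instances of length $\mathrm{poly}(d)$ and concepts of circuit size $\mathrm{poly}(d)$, such that:

1. $\mathcal H_d$ has a sample-optimal learner running in time $\mathrm{poly}(d,m)$.
2. If $d\eta\le1/32$ and $n\ge1/\eta$, a learner running in time $\mathrm{poly}(d,n)$ has excess error at most $34(d\eta)^{1/3}$, even with public randomness.
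3. Let $\eta=\eta(d)$ satisfy $d^{-1/15}\le d\eta\le1/32$. For every efficient learner with sample size $n\ge n_0$, and all large $d$, some distribution forces excess error at least $\frac16(d\eta)^{1/3}$.

#### 5.1.1 Upper bound

**Lemma 4 (Sub-sampling).** Let $\mathcal B$ be sample-optimal, $d\eta\le1/32$ and $n\ge1/\eta$. Excess error $34(d\eta)^{1/3}$ is achievable with one call to $\mathcal B$ under private randomness, and with at most $n$ calls under public randomness.

*Proof.* Let $k=\lceil(d\eta)^{1/3}/\eta\rceil$, so that $k\le2(d\eta)^{1/3}/\eta\le n$. Form $J=\lfloor n/k\rfloor\ge n/(2k)$ disjoint parts of size $k$, and run $\mathcal B$ on a uniformly random part. The clean excess error is at most $30\sqrt{d/k}\le30(d\eta)^{1/3}$. The adversary touches a fraction at most $\gamma=\lfloor\eta n\rfloor/J\le4(d\eta)^{1/3}$ of the parts. This proves the first claim.

For the second, use the threshold coupling of [CKMW25]. Let $\pi_S(x)$ be the fraction of parts on which $\mathcal B$ predicts $+1$ at $x$. Draw $r$ uniformly from $\{1/J,\dots,1\}$ and predict $+1$ exactly when $r\le\pi_S(x)$. Every allowed $S'$ has $|\pi_{S'}(x)-\pi_S(x)|\le\gamma$. Hence the probability over $r$ that some $S'$ causes an error exceeds the clean error probability by at most $\gamma$. ∎

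Thus part 2 of Theorem 3 follows from part 1.

#### 5.1.2 Lower bound

We first bound what memorization gains at a single instance.

**Lemma 5 (Memorization).** Let $S\sim\mathcal D^m$, $0\le\rho\le1/4$ and $\lambda>0$. For every $x$,
$$|w_x|\min\{1,\rho+\lambda|w_x|\}-w_x\,\mathbb E M_S(x)\le\frac{8\lambda p_x}{m}+\sqrt{\frac{\rho^3p_x}{m}}.$$

*Proof.* Drop the subscript $x$. The case $w=0$ is trivial, so by symmetry assume $w>0$. Put $W=m\hat w$ and $a=\mathbb E\operatorname{sign}W$. Chebyshev's inequality gives
$$1-a\le2\Pr[W\le0]\le\frac{2p}{mw^2}.\tag{2}$$

The variable $W$ is a sum of $m$ independent $\{-1,0,1\}$-valued terms, each with mean $w$ and second moment $p$. A sequence of terms with positive sum is at least as likely as its negation. Hence $\nu_k:=\Pr[W=k]-\Pr[W=-k]\ge0$ for $k\ge1$. Moreover,
$$\sum_k\nu_k=a,\qquad\sum_kk\nu_k=mw,\qquad\sum_kk^3\nu_k=\mathbb EW^3\le mw(1+3mp+m^2w^2).$$
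Hölder's inequality $(\sum k\nu_k)^3\le(\sum\nu_k)^2\sum k^3\nu_k$ now yields
$$a\ge\frac{mw}{\sqrt{1+3mp+m^2w^2}}.\tag{3}$$

*Case $a\ge1/2$.* If $\lambda w\le1/4$, the left side in the lemma is nonpositive. Otherwise, by (2), it is at most $w(1-a)\le2p/(mw)\le8\lambda p/m$.

*Case $a<1/2$.* By (2), $w^2\le4p/m$, so $\lambda w^2\le4\lambda p/m$. It remains to bound $w(\rho-a)$. By (3), $a\ge mw/\sqrt{1+7mp}$. Using $w\le p$ for the first term below, and maximizing a quadratic in $w$ for the second,
$$w(\rho-a)\le\min\Big\{\rho p,\ \frac{\rho^2\sqrt{1+7mp}}{4m}\Big\}.$$
If $mp\ge1$, the second term is at most $\rho^2\sqrt{p/m}\le\sqrt{\rho^3p/m}$. If $mp<1$, the minimum is at most $\min\{\rho p,\rho^2/m\}\le\sqrt{\rho^3p/m}$. ∎

**The test.** Fix $d\ge1$. An *active block* is a set $I\subseteq\mathcal X$ equipped with vectors $h,u\in\{\pm1\}^I$ and a number $0\le\rho\le1/4$ such that $\rho^3|I|\le d$. For a sample $S$ of size $m$, define
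$$b(S)=\operatorname{clip}\big(\rho u+\sqrt{dm}\,\hat w(S)|_I\big)-\rho u\ \in[-2,2]^I.$$
This vector does not depend on $h$. Call $S$ a *witness* for the block if
$$\langle b(S),h-\rho u\rangle>d+\tfrac12\|b(S)\|_2^2.\tag{4}$$

**Lemma 6 (Witness or memorize).** Fix an active block, a distribution $\mathcal D$ and $m\ge1$. For $S\sim\mathcal D^m$, let $\Delta=\langle w,h\rangle_I-\mathbb E\langle w,M_S\rangle_I$. Then
$$\Delta\cdot\Pr[S\text{ is not a witness}]\le13\sqrt{d/m}.$$

*Proof.* Put $\lambda=\sqrt{dm}$. For $x\in I$ define
$$\psi_x(t)=\max_{f\in[-1,1]}\big\{tf-\tfrac12(f-\rho u_x)^2\big\}.$$
The maximizer is $\operatorname{clip}(\rho u_x+t)$, which is also $\psi_x'(t)$. So $\psi_x'$ is 1-Lipschitz. Since $\psi_x(0)=0$, we also have $\psi_x(t)\le|t|\min\{1,\rho+|t|\}$. Consider
$$Z=\sum_{x\in I}\Big(\hat w_xh_x-\frac1\lambda\psi_x(\lambda\hat w_x)\Big).$$

*Claim 1. If $S$ is not a witness, then $Z\le\sqrt{d/m}$.*

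Fix $x$, and write $t=\lambda\hat w_x$, $f=\operatorname{clip}(\rho u_x+t)$ and $b_x=f-\rho u_x$. Since $f$ is the projection of $\rho u_x+t$ onto an interval containing $h_x$, we have $(t-b_x)(h_x-f)\le0$. Therefore
$$th_x-\psi_x(t)=t(h_x-f)+\tfrac12b_x^2\le b_x(h_x-\rho u_x)-\tfrac12b_x^2.$$
Summing over $x$ and using the failure of (4) gives $\lambda Z\le d$.

*Claim 2. $\mathbb EZ\ge\Delta-9.5\sqrt{d/m}$.*

Since $\psi_x'$ is 1-Lipschitz, $\mathbb E\psi_x(\lambda\hat w_x)\le\psi_x(\lambda w_x)+\lambda^2p_x/(2m)$. By Lemma 5 and Cauchy–Schwarz,
$$\mathbb EZ\ge\langle w,h\rangle_I-\sum_{x\in I}|w_x|\min\{1,\rho+\lambda|w_x|\}-\frac{\lambda}{2m}\ge\Delta-\frac{8.5\lambda}{m}-\sqrt{\frac{\rho^3|I|}{m}}.$$
Now use $\rho^3|I|\le d$.

*Claim 3. $\mathbb E|Z-\mathbb EZ|\le2/\sqrt m$.*

Replacing one example moves $\hat w$ by at most $2/m$ in $\ell_1$. Each summand of $Z$ is 2-Lipschitz in $\hat w_x$, so $Z$ moves by at most $4/m$. The Efron–Stein inequality for bounded differences gives $\operatorname{Var}Z\le\frac m4(4/m)^2=4/m$.

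By Claims 1 and 2, whenever $S$ is not a witness we have $\Delta\le|Z-\mathbb EZ|+10.5\sqrt{d/m}$. Multiply by the indicator of this event, take expectations, and apply Claim 3. ∎

**The clean learner.** Both of our constructions have the following form. The domain is partitioned into a set $X_0$ of at most $d$ points and a collection of blocks, some of which are active. The class $\mathcal H$ consists of all functions that

- are arbitrary on $X_0$,
- agree, on one active block, with that block's vector $h$, and
- equal $-1$ on all other blocks.

Suppose a deterministic procedure $\mathsf{Open}(I,S)$ always returns a vector in $\{\pm1\}^I$, and returns the block's $h$ whenever $I$ is active and $S$ is a witness for it. Define $\mathcal B$ as follows. On fewer than three examples it outputs the constant $-1$.

> 1. Split the sample into three equal parts $S_1,S_2,S_3$, discarding at most two examples.
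> 2. Let the default candidate $f_0$ equal $M^+_{S_2}$ on $X_0$ and $-1$ elsewhere.
> 3. For each block $I$ that meets $S_2$, form three more candidates by changing $f_0$ on $I$ to $\mathsf{Open}(I,S_1)$, to $M^+_{S_2}$, or to $M^-_{S_2}$.
> 4. Output the candidate with the fewest errors on $S_3$, breaking ties in a fixed order.

**Lemma 7.** The learner $\mathcal B$ satisfies (1).

*Proof.* Let the sample size be $m'\ge3$, since otherwise (1) is trivial. Each part has size $m=\lfloor m'/3\rfloor\ge m'/5$. Fix $g\in\mathcal H$, with active block $I$. We bound the expected loss in correlation relative to $g$ from four sources.

*The set $X_0$.* We have $|w_x|-w_xM^+_{S_2}(x)\le2|\hat w_x(S_2)-w_x|$. The expected loss is thus at most $2\sum_{x\in X_0}\sqrt{p_x/m}\le2\sqrt{d/m}$.

*The block $I$.* Pretend that its three candidates are always formed. The best of them has correlation on $I$ at least $\langle w,M_{S_2}\rangle_I$. If $S_1$ is a witness, it also has correlation at least $\langle w,h\rangle_I$. Since $S_1$ and $S_2$ are independent, Lemma 6 bounds the expected loss by $13\sqrt{d/m}$.

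*Missing the block.* If $S_2$ misses $I$, using $f_0$ in place of those candidates costs at most $2p(I)$. The expected cost is at most $2p(I)(1-p(I))^m\le2/m$.

*Selection.* Condition on $S_1,S_2$. For a candidate $f$ belonging to a block $I'$, the unbiased estimate $\langle\hat w(S_3),f-f_0\rangle$ has variance at most $4p(I')/m$. These variances sum to at most $12/m$. So the expected largest estimation error is at most $\sqrt{12/m}$. Step 4 loses at most twice this, which is less than $7/\sqrt m$.

The total is at most $24\sqrt{d/m}$ in correlation. In loss it is at most $12\sqrt{d/m}\le30\sqrt{d/m'}$. ∎

**The attack.** For a block $I$ of size $N$ and $u\in\{\pm1\}^I$, let $\mathcal D_u$ be uniform on $\{(x,u_x):x\in I\}$. Given $S\sim\mathcal D_u^n$ and the test instance $x$, let $S^\circ$ be $S$ with every copy of $x$ labeled $+1$.

**Lemma 8.** If $u$ is uniformly random, then $(S^\circ,x)$ is independent of $u_x$. If $N\ge2/\eta$ and $n\ge n_0$, then for every fixed $u$ and every learner $\mathcal A$,
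$$L_{\mathcal D_u,\eta}(\mathcal A,n)\ge\Pr[\mathcal A(S^\circ)(x)\ne u_x]-\sqrt{d\eta}/64.$$

*Proof.* Given the training instances and $x$, the sample $S^\circ$ depends only on the coordinates of $u$ other than $x$. This proves the first claim.

The number of copies of $x$ is binomial with mean at most $\eta n/2$. By Chernoff's bound it exceeds $\eta n$ with probability at most $e^{-\eta n/6}\le\sqrt{d\eta}/64$. Otherwise $S^\circ$ is within the adversary's budget. ∎

To implement $\mathsf{Open}$ efficiently, we concatenate a Reed–Solomon code with a biased inner code.

**Lemma 9 (A biased code).** Let $q\ge2$ be a power of two and $N=q^3$. Let $\rho,\delta\in(0,1)$ be rational, with $\rho q$ an even integer and $q>256\kappa/\delta^4$. There is a polynomial-time map $\mathrm{Enc}:\{0,1\}^\kappa\to\{\pm1\}^N$ such that:

1. the coordinates of every codeword have average exactly $\rho$;
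2. given a rational $v\in[-2,2]^N$, a deterministic polynomial-time algorithm outputs a list containing every $s$ with $\langle v,\mathrm{Enc}(s)-\rho\mathbf 1\rangle\ge\delta N$.

*Proof.* Fix $\chi:\mathbb F_q\to\{\pm1\}$ with mean $\rho$. Let $P_s$ be the polynomial of degree less than $\kappa$ whose coefficients are the bits of $s$. Define
$$\mathrm{Enc}(s)_{(a,\alpha,\beta)}=\chi(\alpha P_s(a)+\beta),\qquad(a,\alpha,\beta)\in\mathbb F_q^3.$$
Averaging over $\beta$ proves the first claim.

For $y\in\mathbb F_q$, let $g_y(\alpha,\beta)=\chi(\alpha y+\beta)-\rho$. For uniform $(\alpha,\beta)$ and $y\ne y'$, the values $\alpha y+\beta$ and $\alpha y'+\beta$ are independent and uniform. So the $g_y$ are orthogonal, with norm at most one, under the uniform measure.

Put $\theta(a,y)=\mathbb E_{\alpha,\beta}[v_{(a,\alpha,\beta)}g_y(\alpha,\beta)]$. Bessel's inequality gives $\sum_y\theta(a,y)^2\le4$ for each $a$. Hence the set
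$$\Gamma=\{(a,y):\theta(a,y)\ge\delta/2\}$$
has at most $16q/\delta^2$ points.

If $s$ satisfies the inequality in the second claim, then $\mathbb E_a\theta(a,P_s(a))\ge\delta$. Since $\theta\le2$, the graph of $P_s$ contains at least $\delta q/4$ points of $\Gamma$. The assumption on $q$ gives $\delta q/4>\sqrt{\kappa|\Gamma|}$, so Fact A finds $P_s$. ∎

**The class $\mathcal H_d$.** Let $\kappa=\lceil d^{1/16}\rceil$. Call a power of two $q$ *admissible* if $N=q^3$ satisfies $64d\le N\le16d^{16/15}$. For such $q$ set
$$\rho=\frac{2\lfloor d^{1/3}/2\rfloor}{q},\qquad\delta=\frac d{2N}.$$
Then $\rho\le1/4$ and $\rho^3N\le d$. Also $256\kappa/\delta^4\le2^{28}\kappa d^{4/15}=o(d^{1/3})$, so Lemma 9 applies for large $d$.

For $u\in\{\pm1\}^N$, define a circuit $C_u$ with two inputs: a vector $t\in[-2,2]^N$ whose entries are multiples of $1/N$, and an index $j$ up to a polynomial bound on the decoder's list size. The circuit computes $b=\operatorname{clip}(\rho u+t)-\rho u$ and runs the decoder on $b\odot u$. It outputs the $j$th string in the list, or $0^\kappa$ if there is none. All $C_u$ arise by hard-wiring $u$ into one circuit of size $\mathrm{poly}(d)$, so they have the same size parameters.

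If $h=u\odot\mathrm{Enc}(s)$, then $\langle b\odot u,\mathrm{Enc}(s)-\rho\mathbf 1\rangle=\langle b,h-\rho u\rangle$. Consequently,
$$\langle b,h-\rho u\rangle\ge d/2\quad\Longrightarrow\quad C_u(t,j)=s\text{ for some }j.\tag{5}$$

Say that a string $c$ is a *lock for $(u,s)$* if $\mathsf{Eval}(c,z)$ equals $u$ when $C_u(z)=s$ and equals $\bot$ otherwise. For a given $q$, a lock determines its pair. Indeed, $t=2h$ gives $b=h-\rho u$, and then $\langle b,h-\rho u\rangle\ge9N/16\ge d$. By (5), $\mathsf{Eval}(c,z)\ne\bot$ for some $z$. Any such $z$ reveals $u$, and then $s=C_u(z)$.

The domain consists of a set $X_0$ of $d-1$ points and the blocks
$$I_{q,c}=\{(q,c,i):i\in[q^3]\}.$$
Here $q$ is admissible, and $c$ ranges over all strings up to a fixed polynomial length that bounds the outputs of $\mathsf{Obf}$ and $\mathsf{Sim}$. The block $I_{q,c}$ is active if $c$ is a lock for some $(u,s)$. It is then equipped with $u$, $h=u\odot\mathrm{Enc}(s)$ and $\rho$. Let $\mathcal H_d$ be the resulting class, in the form described before Lemma 7.

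Each concept is specified by a block name and a table of polynomial size. Outside $X_0$, distinct restrictions of concepts have disjoint positive sets. For large $d$ there are at least two such restrictions, by correctness of the obfuscation. They therefore form a class of VC dimension one, and $\mathcal H_d$ has VC dimension $(d-1)+1=d$.

*Proof of Theorem 3, part 1.* By Lemma 7, it suffices to implement $\mathsf{Open}(I_{q,c},S)$ in polynomial time.

Let $m=|S|$. Truncate the entries of $\sqrt{dm}\,\hat w(S)$ on the block to $[-2,2]$. Round them to multiples of $1/N$, with error at most $1/N$, to obtain $t$. Compute $\mathsf{Eval}(c,(t,j))$ for every $j$. If some evaluation returns a vector $u\in\{\pm1\}^N$, take the first such $j$ and output $u\odot\mathrm{Enc}(C_u(t,j))$. Otherwise output the all-$(-1)$ vector.

Suppose the block is active and $S$ is a witness. Truncation does not change $b(S)$, and rounding changes $\langle b,h-\rho u\rangle$ by at most $2$. By (4), this inner product remains at least $d-2\ge d/2$. By (5), some evaluation succeeds, and every successful evaluation leads to the output $h$. ∎

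*Proof of Theorem 3, part 3.* Choose a power of two $q$ with $2/\eta\le q^3<16/\eta$. It is admissible. Draw $u$ and $s$ independently and uniformly, and let $c\leftarrow\mathsf{Obf}(1^\kappa,C_u,u,s)$. Let $\mathcal D_u$ be the distribution of Lemma 8 on $I_{q,c}$.

Except with negligible probability, $c$ is a lock for $(u,s)$. In that case $\mathcal H_d$ contains a concept equal to $u\odot\mathrm{Enc}(s)$ on the block. By Lemma 9, its loss is exactly $(1-\rho)/2$.

Let $\mathcal A$ be an efficient learner. Consider the experiment that draws $S^\circ$ and $x$, runs $\mathcal A$, and reports whether it errs. A polynomial-size circuit can perform this experiment from $c$ and $u$, without $s$. By Fact B, replacing $c$ with a simulated string changes the error probability negligibly. The simulated string is independent of $u$, so by Lemma 8 the error probability is then exactly $1/2$.

Applying the second part of Lemma 8 and averaging over $u,s,c$, the excess error is at least
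$$\frac\rho2-\frac{\sqrt{d\eta}}{64}-d^{-\omega(1)}.$$
Finally, $\rho\ge(1-o(1))(d\eta/16)^{1/3}$, and $\frac12\cdot16^{-1/3}-\frac1{64}>0.18$. Since $(d\eta)^{1/3}\ge d^{-1/45}$, the displayed quantity exceeds $\frac16(d\eta)^{1/3}$ for large $d$. Some choice of $(u,c)$ attains at least the average. ∎

### 5.2 Proof of Theorem 2

**Lower bound.** Let $|X_0|=d$, and take a single active block $I$ of size $N=\lceil2/\eta\rceil$, with $\rho=(d/N)^{1/3}\le1/4$. Draw $u$ uniformly. Given $u$, draw independent signs $h_x$ with $\mathbb Eh_x=\rho u_x$. The resulting class has VC dimension $d$, and its optimal loss on $\mathcal D_u$ has expectation $(1-\rho)/2$.

Let $\mathsf{Open}$ return $h$ on witnesses and the all-$(-1)$ vector otherwise. By Lemma 7, the resulting learner $\mathcal B_{u,h}$ is sample-optimal for every $(u,h)$. Let $\mathcal B_0$ be the same learner with an $\mathsf{Open}$ that always returns the all-$(-1)$ vector. It depends on neither $u$ nor $h$.

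Run the defense on $(S^\circ,x)$ with the oracle $\mathcal B_0$, stopping it with an arbitrary prediction if it attempts more than $Q$ calls. By Lemma 8, it errs with probability $1/2$.

Condition on $u$, all the instances, and the defense's random bits. The queries are now fixed, while the signs $h_x$ are still independent with means $\rho u_x$. For any fixed vector $b$, Hoeffding's lemma gives
$$\mathbb E\exp\big(\langle b,h-\rho u\rangle-\tfrac12\|b\|_2^2\big)\le1.$$
By Markov's inequality, the part $S_1$ of any one query is a witness with probability at most $e^{-d}$. If no query has this property, the run with $\mathcal B_{u,h}$ is identical to the run with $\mathcal B_0$. So with the true oracle the defense errs with probability at least $1/2-Qe^{-d}$.

By Lemma 8 and $N\le3/\eta$, the excess error averaged over $(u,h)$ is at least
$$\frac12\Big(\frac{d\eta}3\Big)^{1/3}-\frac{\sqrt{d\eta}}{64}-Qe^{-d}\ \ge\ \frac14(d\eta)^{1/3}-Qe^{-d}.$$
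Some pair $(u,h)$ attains at least the average.

**Upper bounds.** The one-call bound is Lemma 4. For the other bound, put $m_0=150^2d$ and query $\mathcal B$ on all $(2|\mathcal X|)^{m_0}=(1/\eta)^{O(d)}$ samples of size $m_0$. The answers determine the class $\mathcal H'$ of all $g$ such that, on every distribution labeled by $g$, the learner $\mathcal B$ has expected loss at most $1/5$ from $m_0$ examples. By (1), $\mathcal H\subseteq\mathcal H'$.

The class $\mathcal H'$ cannot shatter $2m_0$ points. Under the uniform distribution on such points, the test point is unseen with probability at least $1/2$, so a random labeling would force expected loss at least $1/4$. Hence $\mathcal H'$ has VC dimension $d'=O(d)$.

By [CKMW25, Theorem 1], for $n\ge1/\eta$ some randomized learner has poisoned excess error $\widetilde O(\sqrt{d'\eta})$ relative to $\mathcal H'$. The defense runs that learner. Since $\mathcal H\subseteq\mathcal H'$, its excess error relative to $\mathcal H$ is no larger. ∎
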